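# A Short Convergence Proof for the Sufficient Descent Method of Qian and Cui

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Cui proved that their sufficient descent method satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a shorter proof, which follows one fixed trial step along a convergent subsequence. It uses no mean value theorem, no Zoutendijk condition, and no estimate of the search direction. The objective function need only be continuously differentiable with a bounded initial level set. Unless the method stops at a stationary point, we obtain $\lim\|g_k\|=0$ under the modified Armijo-type line search and $\liminf\|g_k\|=0$ under the standard one.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable. Line search methods for the problem

$$\min_{x\in R^n}f(x) \tag{1}$$

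move along a direction $d_k$ with a step size $\alpha_k>0$:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\ldots. \tag{2}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $y_{k-1}=g_k-g_{k-1}$, and we use the Euclidean norm. A method has the sufficient descent property if $g_k^Td_k\le-c\|g_k\|^2$ for some $c>0$ and all $k$.

In [1], Cheng obtained this property, independently of the line search, by modifying the Polak–Ribière–Polyak (PRP) direction. Zhang et al. [2] obtained it from a three-term PRP formula, and Zhang et al. [3] from a formula involving only two successive gradients. In [4], Qian and Cui continued this work with the direction

$$d_0=-g_0,\qquad d_k=-g_k+\frac{(g_k^Ty_{k-1})\,g_{k-1}-\|g_k\|^2\,y_{k-1}}{\|g_{k-1}\|^2},\quad k\ge1. \tag{3}$$

Their main result [4, Theorem 5] states that $\liminf\|g_k\|=0$ if the initial level set is bounded and the gradient is Lipschitz continuous near it. It is formulated for a modified Armijo-type line search, and their analysis also covers the standard one. The proof bounds $\alpha_k$ from below, deduces the Zoutendijk condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$, and contradicts it by estimating $\|d_k\|$.

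These steps can all be avoided. The modified line search forces $x_{k+1}-x_k\to0$. Near a nonstationary cluster point, (3) therefore tends to the steepest descent direction. A single trial step is then acceptable at all nearby iterates, so the steps cannot tend to zero after all.

Both ideas in this argument are classical. The tendency of PRP-type directions to restart after a short step goes back to Powell [5] and underlies Property (∗) of Gilbert and Nocedal [6]. Grippo and Lucidi [7] designed a line search with a quadratic decrease test under which all limit points of the PRP method are stationary. Qian and Cui note the restart feature of (3), but their proof does not use it. Carrying a decrease from a nonstationary point to its neighbors by continuity is the principle behind the convergence theories of Zangwill [8] and Polak [9], and Lemma 4 below is a standard argument of that kind. Our contribution is to show that these ideas give a proof of the theorem of [4] in a few lines, without its Lipschitz hypothesis. No cited result is used in the proofs.

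Section 2 recalls the algorithm and its descent property. Section 3 proves convergence, Section 4 compares the proofs, and Section 5 concludes.

## 2. The Algorithm

Fix $\delta,\rho\in(0,1)$ and $\beta>0$, and call the numbers $\beta\rho^j$, $j=0,1,2,\ldots$, *trial steps*. The modified Armijo-type test for a trial step $t$ is

$$f(x_k+td_k)\le f_k-\delta t^2\|d_k\|^2, \tag{4}$$

and the standard Armijo test is

$$f(x_k+td_k)\le f_k+\delta t\,g_k^Td_k. \tag{5}$$

**Algorithm 1** (Qian and Cui [4]).

*Step 1.* Select $x_0\in R^n$ and one of the tests (4) and (5). Put $k=0$.

*Step 2.* Terminate if $g_k=0$. Otherwise form $d_k$ from (3).

*Step 3.* Let $\alpha_k$ be the largest trial step that passes the selected test.

*Step 4.* Form $x_{k+1}$ from (2), increase $k$ by one, and return to Step 2.

With test (4), this is Algorithm 1 of [4]. Test (5) is considered there for $\beta=1$ and $\delta<1/2$. We include the descent property from [4, Theorem 2] for completeness.

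**Theorem 2.** *Every direction formed by Algorithm 1 satisfies $g_k^Td_k\le-\|g_k\|^2$.*

*Proof.* For $k=0$ equality holds. For $k\ge1$, since $g_k^Tg_{k-1}-\|g_k\|^2=-g_k^Ty_{k-1}$, formula (3) gives

$$g_k^Td_k=-\|g_k\|^2-\frac{(g_k^Ty_{k-1})^2}{\|g_{k-1}\|^2}\le-\|g_k\|^2. \tag{6}$$

□

In particular, $g_k^Td_k<0$ in Step 3. Since $f(x_k+td_k)=f_k+tg_k^Td_k+o(t)$, all small $t>0$ pass both tests, so $\alpha_k$ exists.

## 3. Convergence Analysis

Besides the continuous differentiability of $f$, we need only the first of the two hypotheses made in [4].

**Assumption 3.** The set $S=\{x\in R^n:f(x)\le f(x_0)\}$ is bounded.

Below, $K$ denotes an infinite set of indices, and "along $K$" means as $k\to\infty$ with $k\in K$.

**Lemma 4.** *Let Algorithm 1 use either test. If $x_k\to x$ and $d_k\to d$ along $K$, and $\nabla f(x)^Td<0$, then there is $t>0$ such that $\alpha_k\ge t$ for all large $k\in K$.*

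*Proof.* Since $f(x+td)=f(x)+t\nabla f(x)^Td+o(t)$ and $\delta<1$, we can fix a trial step $t$ so small that

$$f(x+td)<f(x)-\delta t^2\|d\|^2,\qquad f(x+td)<f(x)+\delta t\,\nabla f(x)^Td. \tag{7}$$

By continuity, these strict inequalities also hold at $(x_k,d_k)$ for all large $k\in K$. Thus $t$ passes the test, and $\alpha_k\ge t$ by Step 3. □

**Theorem 5.** *Let $f$ be continuously differentiable, let Assumption 3 hold, and suppose that Algorithm 1 does not terminate.*

(i) *With test (4), $\lim_{k\to\infty}\|g_k\|=0$.*

(ii) *With test (5), $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Under either test $f_k$ decreases, so the iterates lie in the compact set $S$. Hence $f_k$ converges, and $f_k-f_{k+1}\to0$.

*Case 1: test (4).* Here $\delta\|x_{k+1}-x_k\|^2\le f_k-f_{k+1}$, so

$$x_{k+1}-x_k\to0. \tag{8}$$

Suppose that $g_k\not\to0$. By compactness, $x_k\to x$ along some $K$, with $g=\nabla f(x)\ne0$. By (8), also $x_{k-1}\to x$ along $K$. Thus $g_k$ and $g_{k-1}$ both tend to $g$, so $y_{k-1}\to0$ and (3) gives $d_k\to-g$ along $K$. By Lemma 4, for some $t>0$ and all large $k\in K$,

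$$\|x_{k+1}-x_k\|=\alpha_k\|d_k\|\ge t\|d_k\|\to t\|g\|>0. \tag{9}$$

This contradicts (8).

*Case 2: test (5).* Suppose that $\liminf\|g_k\|>0$. Choose $K$ along which both $x_{k-1}$ and $x_k$ converge, with $x_k\to x$, and put $g=\nabla f(x)$. The gradients $g_{k-1}$ and $g_k$ have nonzero limits along $K$, so (3) shows that $d_k$ has a limit $d$ along $K$. Theorem 2 gives $g^Td\le-\|g\|^2<0$. By (5), Theorem 2, and Lemma 4, for some $t>0$ and all large $k\in K$,

$$f_k-f_{k+1}\ge\delta\alpha_k\|g_k\|^2\ge\delta t\|g_k\|^2\to\delta t\|g\|^2>0. \tag{10}$$

This contradicts $f_k-f_{k+1}\to0$. □

Part (i) contains [4, Theorem 5], and part (ii) contains its counterpart for the standard Armijo line search.

*Remark 6.* The variant stated without a detailed proof in [4, Remark 6] replaces the denominator in (3) by $q_k=-g_{k-1}^Td_{k-1}$. Theorems 2 and 5 hold for it as well. Indeed, (6) holds with denominator $q_k$, and induction gives $q_k\ge\|g_{k-1}\|^2>0$. Hence $1/q_k$ is bounded along $K$ in both cases above. In Case 1 we again have $d_k\to-g$. In Case 2 we shrink $K$ so that $1/q_k$ converges, and then $d_k$ converges. The rest of the proof is unchanged.

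## 4. Comparison of the Proofs

The algorithm is unchanged, so we refer to [4] for numerical results. Table 1 compares our argument with the one in [4], which is the only earlier proof for this method that we know.

Table 1: Ingredients and conclusions of the two proofs.

| | Proof in [4] | Present proof |
|---|---|---|
| Lipschitz continuity of the gradient | Used | Not used |
| Rejected step and mean value theorem | Used for each test | Not used |
| Control of $\alpha_k$ | Explicit bound for each test | One continuity argument |
| Zoutendijk condition | Derived for each test | Not used |
| Estimate of $\lVert d_k\rVert$ | Used | Not used |
| Conclusion with test (4) | $\liminf\lVert g_k\rVert=0$ | $\lim\lVert g_k\rVert=0$ |
| Conclusion with test (5) | $\liminf\lVert g_k\rVert=0$ | $\liminf\lVert g_k\rVert=0$ |

For the main theorem, the whole argument is Lemma 4 and Case 1. It uses Theorem 2 only to ensure that the step sizes exist.

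Another route to part (ii) is the theorem on gradient-related directions in Bertsekas [10, Proposition 1.2.1], which also needs no Lipschitz condition. One must then verify that the directions are gradient related, and the proof of that theorem itself examines rejected steps through the mean value theorem. Lemma 4 makes this detour unnecessary.

Our argument is qualitative. It does not give the explicit step size bound that [4, Lemma 4] provides for Lipschitz continuous gradients.

## 5. Conclusions

We have derived the global convergence of the Qian–Cui method from compactness and the persistence of a strict inequality. The proof applies to every continuously differentiable function with a bounded initial level set, and it covers both Armijo-type line searches and both versions of the direction. Under the modified line search, it shows that the whole sequence of gradients tends to zero unless the method stops at a stationary point.
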